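# SUPERLINEAR ACCELERATION OF BLOCK-COORDINATE RELAXATION WITHOUT ACTIVE MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of a possibly nonconvex function with Lipschitz gradient and an arbitrary closed convex regularizer. For almost every linear perturbation of such a problem, block-coordinate relaxation with a randomized finite-difference step converges superlinearly to a strong local minimizer, with probability one. We assume bounded level sets, but no partial smoothness, nondegeneracy, semismoothness, semialgebraicity, or continuity of second derivatives. Accuracy $\epsilon$ is reached after $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ gradient and proximal evaluations, in every dimension. We prove that this count is optimal, including the constant 2, and that no superlinear guarantee is possible if the gradient is only Hölder continuous. For strongly convex problems we give a nonasymptotic bound with polynomial constants.

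**Key words.** regularized optimization, block-coordinate relaxation, superlinear convergence, generic complexity, quantitative differentiation

**AMS subject classifications.** 49M15, 65K05, 90C31, 90C60

## 1. Introduction.

We study the family of problems

$$\min_{x\in\mathbf R^n}\ \phi(x):=f(x)+\tau P(x)-v^Tx, \tag{1.1}$$

where $\nabla f$ is Lipschitz continuous, $\tau>0$, and the vector $v$ is called the *tilt*. We scale the problem so that $\nabla f$ is 1-Lipschitz. The regularizer is

$$P(x)=\sum_{q\in Q}P_q(x_{[q]}), \tag{1.2}$$

where the blocks $x_{[q]}$ partition $x$ and each $P_q$ is closed, proper, and convex. A single block is allowed, so $P$ can be any closed proper convex function.

Wright [22] showed how to accelerate proximal block relaxation on such problems. The relaxation steps identify a manifold on which $\phi$ is smooth, and Newton's method is then applied on that manifold. His superlinear convergence theorem [22, Theorem 3.7] assumes that $f$ is $C^2$, that $P$ is partly smooth [13], that the iterates converge, and that their limit is nondegenerate and satisfies a second-order sufficient condition. The method also needs a parametrization of the manifold.

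For semialgebraic problems, suitable manifolds exist for almost every tilt [2, 5]. In the full class (1.1) they may exist for no tilt at all. For example, let $P''$ be the characteristic function of a set $E\subset\mathbf R$ such that $E$ and its complement both have positive measure in every interval. Then $P$ is nowhere partly smooth, and its proximal map is nowhere semismooth. This leaves a basic question: does superlinear acceleration depend on such structure, and if it does not, what rate is possible?

We answer this question with all evaluations counted. A *call* is one evaluation of the Euclidean proximal map of $\tau P$, together with $f$, $\nabla f$, and $P$ at one query point. Let $N(\epsilon)$ be the number of calls until a query point lies within distance $\epsilon$ of the limit $x^*$. Our results are as follows.

- For almost every $v$ for which $\phi$ has bounded level sets, and from any starting point, Algorithm 1 below converges with probability one to a strong local minimizer, with
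$$N(\epsilon)\le(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} \tag{1.3}$$
(Theorems 3.3 and 3.4). The error after $k$ calls is thus at most $k^{-(1/2-o(1))k}$. The leading term depends on neither the dimension nor the conditioning.
- If $f$ is strongly convex and $v$ is drawn from a ball of radius $\eta$, the expected number of calls has a bound that is uniform over $f$ and $P$. The superlinear phase begins after a number of calls polynomial in the dimension, the condition number, the cycle length, and $\log(1/\eta)$ (Theorem 3.5).
- No randomized method improves on (1.3), even with access to Hessians. If Lipschitz continuity of $\nabla f$ is weakened to Hölder continuity of any order less than 1, no method is superlinear for almost every tilt on all convex problems (Theorem 4.1).

The argument starts by writing criticality as an equation $F(z)=v$ with $F$ Lipschitz. Rademacher's theorem makes $F$ differentiable at the solutions for almost every $v$, but it supplies no rate. We use a quantitative substitute: around almost every point, the relative errors of linear models of $F$ are square summable over a geometric sequence of scales. The model error at the $i$th scale is therefore usually below $i^{-1/2}$, and multiplying these factors gives (1.3). The estimate controls only mean-square errors, so the algorithm displaces each trial point at random.

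### 1.1. Related Work.

Newton acceleration on identified manifolds is developed in [22] and by Bareilles, Iutzeler, and Malick [1]. Xia and Tao [23] replace the identification hypotheses with a thresholding rule based on a Kurdyka–Łojasiewicz exponent. Semismooth Newton methods [15, 20] avoid manifolds, but need generalized Jacobians and a semismoothness property of the proximal map. Proximal Newton and quasi-Newton methods, such as those of Lee and Wright [12] and Wang, Fadili, and Ochs [21], allow general convex regularizers. They assume additional smoothness of $f$, and each iteration solves a regularized subproblem in a variable metric, which is not a bounded number of calls.

Rates of the form $(C/k)^{k/2}$ were proved for classical quasi-Newton methods by Rodomanov and Nesterov [17] and Jin and Mokhtari [10], for smooth problems with Lipschitz-type conditions on the Hessian. We obtain the same exponent, for almost every tilt, with no such condition and with any convex regularizer.

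The use of generic tilts goes back to Spingarn and Rockafellar [19]. Drusvyatskiy and Lewis [6] prove generic nondegeneracy without semialgebraicity. These works concern optimality conditions, not oracle complexity. Average-case results on scalar root finding [8, 14] place a probability measure on the function. Our upper bounds hold for every function and randomize only the tilt, in the manner of smoothed analysis [18].

Several of our tools are classical. The map $F$ is Robinson's normal map [16], and reusing a finite-difference Jacobian is an old device [3]. Lemma 2.2 is a variant of Dorronsoro's theorem [4]; see Hytönen and Naor [9] for the dependence of such estimates on dimension. Theorem 2.3 uses the stopping argument of John and Nirenberg [11]. The random functions of Section 4 are similar in spirit to the random distribution functions of [8]. We prove the versions that we need.

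**1.2. Outline.** Section 2 develops the properties of the normal map that hold for almost every tilt. Section 3 states the algorithm and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 discusses the scope of the results.

Throughout, $|\cdot|$ denotes the Euclidean norm or its operator norm, $|\cdot|_F$ the Frobenius norm, and $C$ an absolute constant that may change between occurrences. Logarithms are natural, and cubes are parallel to the axes.

## 2. Optimality Conditions and Generic Regularity.

**2.1. Criticality and the Normal Map.** Let $p(z)$ be the minimizer over $x$ of $\tau P(x)+\frac12|x-z|^2$. Define

$$F(z):=z-p(z)+\nabla f(p(z)),\qquad Z(x):=x-\nabla f(x)+v,\qquad \psi(z):=\phi(p(z)),$$

and the residual

$$R(z):=F(z)-v=z-Z(p(z)). \tag{2.1}$$

The map $F$ does not depend on $v$. Since $p$ and $I-p$ are nonexpansive, $F$ is 2-Lipschitz, as is $Z$. Since $z-p(z)\in\tau\partial P(p(z))$, we have $R(z)\in\partial\phi(p(z))$. Each zero $z^*$ of $R$ therefore gives a critical point $x^*=p(z^*)$, with $z^*=Z(x^*)$.

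Convexity of $\phi+\frac12|\cdot|^2$ and nonexpansiveness of $p$ yield

$$\psi(z)\le\psi(z')+|R(z)|\,|z-z'|+\tfrac12|z-z'|^2\qquad\text{for all }z,z'. \tag{2.2}$$

In particular, $\psi$ is continuous, and at a zero $z^*$ of $R$,

$$-\tfrac12|z-z^*|^2\le\psi(z)-\psi(z^*)\le\tfrac52|z-z^*|^2. \tag{2.3}$$

A *relaxation step* from $x\in\operatorname{dom}\phi$ on a set $Q'\subset Q$ replaces $x_{[q]}$ by $p(Z(x))_{[q]}$ for each $q\in Q'$. This is the step of [22, (1.3)] with $\mu=1$. Its displacement $d$ satisfies $(v-\nabla f(x)-d)_{[q]}\in\tau\partial P_q(x_{[q]}+d_{[q]})$ for $q\in Q'$. Convexity of $P$ and the Lipschitz bound on $\nabla f$ then give

$$\phi(x+d)\le\phi(x)-\tfrac12|d|^2. \tag{2.4}$$

When $Q'=Q$ and $z=Z(x)$, we obtain

$$\psi(z)\le\phi(x)-\tfrac12|d|^2,\qquad |R(z)|=|Z(x)-Z(x+d)|\le2|d|. \tag{2.5}$$

We call $x^*$ a *strong local minimizer* if $\phi(x)\ge\phi(x^*)+c|x-x^*|^2$ near $x^*$, for some $c>0$. The next lemma shows that, under an error bound, every other critical point can be detected by random sampling at any small scale.

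LEMMA 2.1. *Suppose that $R(z^*)=0$ and that, for some $\kappa\ge1$,*

$$|z-z^*|\le\kappa|R(z)|\qquad\text{for all }z\text{ near }z^*. \tag{2.6}$$

*Then either $x^*=p(z^*)$ is a strong local minimizer, or there is $c>0$ with the following property. For all small $h>0$, the ball of radius $h/2$ about $z^*$ contains a ball of radius $ch$ on which $\psi\le\psi(z^*)-ch^2$.*

*Proof.* Suppose that $x^*$ is a local minimizer. For $x\in\operatorname{dom}\phi$ near $x^*$, (2.5) gives $\phi(x)\ge\phi(x^*)+\frac12|d|^2$. It also gives

$$|x-x^*|\le|d|+|z-z^*|\le(1+2\kappa)|d|.$$

Hence the minimizer is strong.

Otherwise, choose $x$ with $\phi(x)<\phi(x^*)$ and $|x-x^*|\le h/16$. Set $z_0=Z(x)$ and $z_{k+1}=Z(p(z_k))$. Then $|z_0-z^*|\le h/8$, and the distance to $z^*$ at most doubles at each step. By (2.5),

$$\psi(z_0)\le\phi(x),\qquad \psi(z_{k+1})\le\psi(z_k)-\tfrac18|R(z_{k+1})|^2.$$

If the sequence stayed within $h/8$ of $z^*$, we would have $R(z_k)\to0$ and hence $z_k\to z^*$. This contradicts $\psi(z_k)\le\phi(x)<\psi(z^*)$.

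The first point $\bar z$ to leave that ball satisfies $h/8<|\bar z-z^*|\le h/4$, so $\psi(\bar z)\le\psi(z^*)-h^2/(512\kappa^2)$. If $|z-\bar z|\le ch$ with $c\le1/4$, then $|R(z)|\le h$, and (2.2) gives $\psi(z)\le\psi(\bar z)+2ch^2$. We take $c=1/(1536\kappa^2)$. □

**2.2. Linearization Error Across Scales.** A *schedule* consists of a number $h_0>0$, numbers $\theta_i\in(0,1/2]$, and integers $m_i\ge2$, for $i\ge0$, all independent of $v$. It defines radii

$$h_{i+1}:=\theta_i^{m_i-1}h_i\le h_i/2. \tag{2.7}$$

Let $D_h(y)$ be the central-difference matrix with columns

$$D_h(y)e_k:=\frac{F(y+he_k)-F(y-he_k)}{2h},\qquad k=1,\dots,n.$$

Let $V$ and $V'$ be independent and uniform on $[-1-1/n,\,1+1/n]^n$. For $0<s\le h$, define

$$g(z;h,s):=\mathbf E\left|\frac{F(z+sV')-F(z)}{s}-D_h(z+hV)V'\right|^2 .$$

This quantity measures how well a difference matrix formed at scale $h$ predicts $F$ at scale $s$. We set

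$$G_i(z):=\frac1{m_i}\sum_{l=0}^{m_i-1}g(z;h_i,\theta_i^lh_i),\qquad S(z):=\sum_{i=0}^\infty G_i(z). \tag{2.8}$$

All scales $s$ that occur in $G_i$ lie in $[h_{i+1},h_i]$.

LEMMA 2.2. *There is a number $K=Cn\log(2n)$ such that the following statements hold for every schedule and every $i$.*

(i) *$G_i$ is continuous and $G_i\le K$. On any cube of side at most $12nh_i$, the oscillation of $\sum_{j<i}G_j$ is at most $K$.*

(ii) *On any cube of side at least $6nh_i$, the average of $\sum_{j\ge i}G_j$ is at most $K$.*

*Proof.* The coordinates of $V'$ are independent and symmetric, with variance at most $4/3$. Thus $\mathbf E|BV'|^2\le\frac43|B|_F^2$ for every matrix $B$, and $\mathbf E(a^TV')^4\le C|a|^4$ for every vector $a$.

(i) We have $|D_h(y)|_F\le2\sqrt n$ and $|D_h(y)-D_h(y')|_F\le2\sqrt n\,|y-y'|/h$. By the triangle inequality in $L^2$, the function $\sqrt{g(\cdot\,;h,s)}$ is bounded by $5\sqrt n$ and is Lipschitz with constant $7\sqrt n/s$. Hence $G_j\le25n$ and

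$$|G_j(z)-G_j(z')|\le Cn\min\{1,\ |z-z'|/h_{j+1}\}.$$

In the given cube, $|z-z'|/h_{j+1}\le12n^{3/2}2^{-(i-j-1)}$ for $j<i$. Summing over $j<i$ proves (i).

(ii) Let $\Omega$ be the cube, and move each face outward by $3h_i$ to obtain $\Omega'$. Then $\operatorname{vol}\Omega'\le e\operatorname{vol}\Omega$. For $j\ge i$, the values of $G_j$ on $\Omega$ depend only on the restriction of $F$ to $\Omega'$.

We may therefore replace $F$ by the extension of this restriction obtained by repeated even reflection in the faces of $\Omega'$. The new map is periodic and 2-Lipschitz. The new functions $G_j$ are invariant under the reflections, because the differences are central and the laws of $V,V'$ are invariant under changes of sign. Their averages over $\Omega'$ thus equal their averages over a period cell.

Write $F(z)=\sum_\omega c_\omega e^{\mathrm i\omega^Tz}$. By Parseval's identity, $\sum_\omega|\omega|^2|c_\omega|^2$ is the average of $|F'|_F^2$, so

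$$\sum_\omega|\omega|^2|c_\omega|^2\le4n. \tag{2.9}$$

Likewise, the average of $g(\cdot\,;h,s)$ is $\sum_\omega|c_\omega|^2\,\mathbf E|\Gamma_\omega|^2$, where

$$\Gamma_\omega=\frac{e^{\mathrm is\omega^TV'}-1}{s}-\mathrm i\,e^{\mathrm ih\omega^TV}\,\tilde\omega^TV',\qquad \tilde\omega_k:=\frac{\sin(h\omega_k)}h .$$

Since $|\tilde\omega|\le\min\{|\omega|,\sqrt n/h\}$, we have $\mathbf E|\Gamma_\omega|^2\le C\min\{|\omega|^2,n/s^2\}$. For low frequencies we use the decomposition

$$\Gamma_\omega=\left[\frac{e^{\mathrm is\omega^TV'}-1}{s}-\mathrm i\omega^TV'\right]+\mathrm i(\omega-\tilde\omega)^TV'+\mathrm i\big(1-e^{\mathrm ih\omega^TV}\big)\tilde\omega^TV'.$$

Because $s\le h$ and $|\omega-\tilde\omega|\le h|\omega|^2$, each of the three terms has second moment at most $Ch^2|\omega|^4$. The average of $G_j$ is consequently at most

$$C\sum_{\omega\ne0}|\omega|^2|c_\omega|^2\min\left\{h_j^2|\omega|^2,\ 1,\ \frac n{h_{j+1}^2|\omega|^2}\right\}.$$

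Fix $\omega$ and sum the minimum over $j$. By (2.7), the indices with $h_j|\omega|\le1$ contribute at most $4/3$, as do those with $h_{j+1}|\omega|\ge\sqrt n$. At most $C\log(2n)$ indices remain. The result now follows from (2.9). □

The lemma already implies that $S$ is finite almost everywhere. We need an exponential tail bound to pay for the change of variables from $z$ to $v$, which can distort volumes by a factor exponential in $n$. Let $\mathcal D_i$ be the partition of $\mathbf R^n$ into dyadic cubes whose side is the power of two in $[6nh_i,12nh_i)$.

THEOREM 2.3. *For every $\Omega\in\mathcal D_0$ and every integer $t\ge0$,*

$$\operatorname{vol}\{z\in\Omega: S(z)>4Kt\}\le2^{-t}\operatorname{vol}\Omega.$$

*Proof.* Let $a_i(z)$ be the infimum of $\sum_{j<i}G_j$ over the cube of $\mathcal D_i$ containing $z$. The partitions are nested and the functions $G_j$ are continuous and nonnegative. Therefore $a_0=0$ and $a_i(z)\uparrow S(z)$.

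For $\lambda\ge0$, the set $\{z\in\Omega:S(z)>\lambda\}$ is thus a disjoint union of cubes, each belonging to some $\mathcal D_i$ and satisfying $a_{i-1}\le\lambda<a_i$. On such a cube, Lemma 2.2(i) gives

$$S\le\lambda+2K+\sum_{j\ge i}G_j.$$

By Lemma 2.2(ii), the last sum exceeds $2K$ on at most half of the cube. Increasing $\lambda$ by $4K$ therefore reduces the volume of the set by at least half. □

**2.3. Regular Tilts.** Fix a schedule. We call $v$ *regular* if, at every solution $z^*$ of $F(z^*)=v$, the map $F$ is differentiable, $F'(z^*)$ is nonsingular, and $S(z^*)<\infty$.

LEMMA 2.4. *Almost every $v$ is regular. If $v$ is regular, each zero $z^*$ of $R$ is isolated, and there is $\kappa\ge1$ such that (2.6) holds and, for all small $h$,*

$$|F(a)-F(b)|\ge\frac{|a-b|}\kappa\quad\text{whenever } a,b\in z^*+[-2h,2h]^n\text{ and }|a-b|=\frac hn. \tag{2.10}$$

*Proof.* Let $E$ be the set of points at which one of the three properties fails. By Rademacher's theorem and Theorem 2.3, $\det F'=0$ almost everywhere on $E$. The area formula for Lipschitz maps [7, Section 3.3] gives

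$$\operatorname{vol}F(E)\le\int_E|\det F'|=0,$$

which proves the first claim. The other claims follow from $R(z)=F'(z^*)(z-z^*)+o(|z-z^*|)$, with $\kappa=\max\{1,2|F'(z^*)^{-1}|\}$. □

## 3. Accelerated Relaxation.

We store $z$ and recover $x$ as $p(z)$. A relaxation step on $Q'$ then reads

$$z_{[q]}\leftarrow z_{[q]}-R(z)_{[q]},\qquad q\in Q'.$$

Fix an integer $T\ge1$. A *cycle* consists of $T$ relaxation steps whose sets cover $Q$. This is the generalized Gauss–Seidel condition used in [22], and the sets may depend arbitrarily on the past. The procedure $\mathrm{RELAX}(z,\rho)$ performs cycles from $z$ until one ends with $|R|\le\rho$. We charge a full call for each relaxation step, although only a partial gradient is needed.

Given a schedule, set $\rho_0:=\theta_0h_0$ and

$$\rho_{i+1}:=\theta_ih_{i+1}=\theta_i^{m_i}h_i.$$

In the algorithm, each occurrence of $U$ is a new independent sample from the uniform distribution on $[-1,1]^n$.

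---

**Algorithm 1** Block Relaxation with Randomized Chord Acceleration

Input: a point $z$, a cycle length $T$, and a schedule.

Set $z^0\leftarrow\mathrm{RELAX}(z,\rho_0)$. For $i=0,1,2,\dots$:

1. Set $y^i\leftarrow z^i+h_iU$ and $B\leftarrow D_{h_i}(y^i)$. If $B$ is singular, go to step 4.
2. Set $w_0\leftarrow z^i$. For $l=0,\dots,m_i-1$, set
$$u_l\leftarrow w_l+\theta_i^lh_iU,\qquad w_{l+1}\leftarrow u_l-B^{-1}R(u_l).$$
3. Set $w\leftarrow w_{m_i}$. If
$$|R(w)|\le\rho_{i+1},\qquad|w-z^i|\le h_i,\qquad\psi(w)\le\psi(y^i)+\theta_ih_i^2, \tag{3.1}$$
*accept* the trial: set $z^{i+1}\leftarrow w$ and skip step 4.
4. *Reject* the trial: set $z^{i+1}\leftarrow\mathrm{RELAX}(y^i,\rho_{i+1})$.

---

The iterates in the original variables are $x^i:=p(z^i)$. By construction, $|R(z^i)|\le\rho_i$ for every $i$. Steps 1–3 use at most $m_i+2n+2$ calls.

**3.1. Technical Results.** We first bound the cost of relaxation.

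LEMMA 3.1. (i) *If one cycle takes $z$ to $z^+$ and $\delta:=\psi(z)-\psi(z^+)$, then*

$$|p(z^+)-p(z)|^2\le2T\delta,\qquad|R(z^+)|^2\le8T^2\delta.$$

*In particular, $\mathrm{RELAX}$ terminates when $\phi$ is bounded below.*

(ii) *Suppose that $\psi(z)-\psi^*\le\Delta$, and that $0\le\psi-\psi^*\le A|R|^2$ at the end of every cycle of $\mathrm{RELAX}(z,\rho)$, where $A\ge1$. Then the procedure uses at most $CAT^3\log(2+T^2\Delta/\rho^2)$ calls.*

*Proof.* Let $x_0,\dots,x_T$ be the points of the cycle in the original variables. By (2.4), the squared step lengths sum to at most $2\delta$. Thus $|x_k-x_T|^2\le2T\delta$ for every $k$.

If block $q$ was last relaxed from $x_k$, then $R(z^+)_{[q]}=(Z(x_k)-Z(x_T))_{[q]}$. Grouping the blocks by $k$ gives

$$|R(z^+)|^2\le4\sum_{k<T}|x_k-x_T|^2\le8T^2\delta.$$

For (ii), let $\Delta_k$ be the value of $\psi-\psi^*$ after $k$ cycles. Part (i) gives $\Delta_k\le8AT^2(\Delta_{k-1}-\Delta_k)$, so $\Delta_k\le(1+1/(8AT^2))^{-k}\Delta$. The squared residual after cycle $k+1$ is at most $8T^2\Delta_k$. Each cycle, with its stopping test, costs at most $T+1$ calls. □

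The next lemma bounds the probability of rejection in terms of $G_i$.

LEMMA 3.2. *Condition on the history up to the start of iteration $i$. Suppose that $R(z^*)=0$, that $|z^i-z^*|\le h_i/(2n)$, that (2.10) holds with $h=h_i$, and that $\psi\ge\psi(z^*)$ on $z^*+[-2h_i,2h_i]^n$. Then the trial is rejected with probability at most*

$$240\,n^2\kappa^2m_i\theta_i^{-2}\,G_i(z^*).$$

*Proof.* We drop the index $i$ and write $s_l=\theta^lh$. We use the following fact repeatedly: if $|c|\le1/n$, the density of $c+U$ is at most $(1+1/n)^n\le e$ times the density of $V$.

For a fixed matrix $B$, let

$$W_s(B):=s^{-2}\,\mathbf E_{V'}|R(z^*+sV')-sBV'|^2.$$

For the random matrix $B=D_h(y)$, the density comparison gives

$$\mathbf E\,W_s(B)\le e\,g(z^*;h,s). \tag{3.2}$$

We first control the inverse of $B$. Suppose that $|Bd|<1/(2\kappa)$ for some unit vector $d$. With an auxiliary uniform sample $U'$ from $[-1,1]^n$, put $a=z^*+hU'$ and $b=a+hd/n$. By (2.10),

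$$\big|[R(b)-B(b-z^*)]-[R(a)-B(a-z^*)]\big|\ge\frac h{2n\kappa}.$$

Each bracketed vector has second moment at most $eh^2W_h(B)$ with respect to $U'$. Hence $W_h(B)\ge1/(16en^2\kappa^2)$. By (3.2) and Markov's inequality, $B$ is invertible with $|B^{-1}|\le2\kappa$, except on an event of probability at most $16e^2n^2\kappa^2g(z^*;h,h)$.

Now let $\mathcal A_l$ be the event that $|B^{-1}|\le2\kappa$ and $|w_l-z^*|\le s_l/(2n)$. We have just bounded the probability that $\mathcal A_0$ fails. Define $r_l:=R(u_l)-B(u_l-z^*)$, so that

$$w_{l+1}-z^*=-B^{-1}r_l.$$

On $\mathcal A_l$, conditionally on all earlier samples, the density of $(u_l-z^*)/s_l$ is at most $e$ times that of $V'$. Together with (3.2), this gives

$$\mathbf E\big[\mathbf 1_{\mathcal A_l}|r_l|^2\big]\le e^2s_l^2\,g(z^*;h,s_l).$$

If $\mathcal A_l$ holds and $\mathcal A_{l+1}$ fails, then $|r_l|>\theta s_l/(4n\kappa)$. This has probability at most $16e^2n^2\kappa^2\theta^{-2}g(z^*;h,s_l)$. Adding these bounds, we find that $\mathcal A_m$ fails with probability at most $32e^2n^2\kappa^2m\theta^{-2}G(z^*)$, and $32e^2<240$.

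On $\mathcal A_m$ we have $|w-z^*|\le\theta^mh/(2n)$, which implies the first two tests in (3.1). The third test follows from (2.3) and $\psi(y)\ge\psi(z^*)$. □

**3.2. Global Convergence.** Convergence of the whole sequence and quadratic growth at the limit, which are hypotheses in [22, Theorem 3.7], are conclusions here.

THEOREM 3.3. *Suppose that $\theta_i\to0$, that $v$ is regular, and that $\phi$ has bounded level sets. From any starting point, the iterates $z^i$ converge to a zero $z^*$ of $R$. With probability one, $x^*=p(z^*)$ is a strong local minimizer.*

*Proof.* The function $\phi$ is closed with bounded level sets, so it is bounded below. We have $|y^i-z^i|\le\sqrt n\,h_i$ and $|R(y^i)|\le\frac52\sqrt n\,h_i$. By (2.2), (3.1), and (2.4),

$$\psi(y^i)\le\psi(z^i)+3nh_i^2,\qquad\psi(z^{i+1})\le\psi(y^i)+\theta_ih_i^2. \tag{3.3}$$

The possible increases of $\psi(z^i)$ are summable, so this sequence converges. The total decrease achieved in step 4 of iteration $i$ therefore tends to zero.

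List the points $z^i$, the points $y^i$, and the ends of all cycles in the order in which they occur, and call them *checkpoints*. Along this list $\psi$ is bounded above, so the images under $p$ are bounded. By Lemma 3.1(i) and (3.1), the residuals tend to zero, as do the differences between consecutive images under $p$.

The identity $z=R(z)+Z(p(z))$ now shows that the checkpoints are bounded and that their consecutive differences tend to zero. Their accumulation points are zeros of $R$, and there are finitely many of these in a bounded set by Lemma 2.4. Hence the checkpoints converge to a single zero $z^*$. By (2.6),

$$|z^i-z^*|\le\kappa\rho_i=o(h_i)\qquad\text{for large } i. \tag{3.4}$$

There are only countably many zeros. It remains to fix one for which $p(z^*)$ is not a strong local minimizer, and to show that it is the limit with probability zero.

Let $c$ be as in Lemma 2.1. Whenever $i$ is large and $|z^i-z^*|\le h_i/2$, the event $\psi(y^i)\le\psi(z^*)-ch_i^2$ has conditional probability bounded away from zero. By (3.4) and the conditional Borel–Cantelli lemma, this event occurs infinitely often on almost every run that converges to $z^*$. For these indices, (3.3) gives

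$$\psi(z^{i+1})\le\psi(z^*)-(c-\theta_i)h_i^2.$$

However, (2.3) and (3.4) give $\psi(z^{i+1})\ge\psi(z^*)-o(h_i^2)$, a contradiction. □

**3.3. Superlinear Convergence.** We now use the schedule

$$h_0=1,\qquad\theta_i=\frac{\log(i+3)}{2\sqrt{i+3}},\qquad m_i=\lceil\log(i+3)\rceil, \tag{3.5}$$

which requires no information about the solution or the regularizer.

THEOREM 3.4. *Let $\nabla f$ be 1-Lipschitz and let $P$ be as in (1.2). For almost every $v$ such that $\phi$ has bounded level sets, the following holds for every starting point and every rule for choosing cycles of length $T$. With probability one, Algorithm 1 with schedule (3.5) converges to a strong local minimizer $x^*$, and*

$$\limsup_{\epsilon\downarrow0}\ N(\epsilon)\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\le2.$$

*Proof.* By Lemma 2.4 we may assume that $v$ is regular. By Theorem 3.3 it suffices to fix a zero $z^*$ for which $p(z^*)$ is a strong local minimizer, and to consider the runs that converge to it.

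Let $\mathcal B_i$ be the event that $|z^i-z^*|\le h_i/(2n)$ and trial $i$ is rejected. The other hypotheses of Lemma 3.2 hold for all $i$ beyond a deterministic index $i_0$. Therefore

$$\mathbf E\sum_{i\ge i_0}\frac{\theta_i^2}{m_i}\mathbf 1_{\mathcal B_i}\le240n^2\kappa^2S(z^*)<\infty. \tag{3.6}$$

The sum is thus finite almost surely. Since $\theta_i^2/m_i\ge\log(i+3)/(8(i+3))$, Kronecker's lemma gives $\sum_{i<I}\mathbf 1_{\mathcal B_i}=o(I/\log I)$. In view of (3.4), only $o(I/\log I)$ of the first $I$ trials are rejected.

Consider a rejection at a large index $i$. All checkpoints are by then close to $z^*$, so (2.3), (2.6), and local minimality give

$$0\le\psi-\psi(z^*)\le\tfrac52\kappa^2|R|^2$$

at each of them. Also $\psi(y^i)-\psi(z^*)\le10nh_i^2$, by (2.3) and (3.4). Lemma 3.1(ii) bounds the cost of the rejection by $O(m_i\log(1/\theta_i))=O(\log^2i)$ calls.

The number of calls needed to produce $x^I$ is therefore at most

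$$\sum_{i<I}(m_i+2n+2)+o(I/\log I)\cdot O(\log^2I)+O(1)=(1+o(1))\,I\log I.$$

For large $I$ we have $|x^I-x^*|\le h_I$, and

$$\log\frac1{h_I}=\sum_{i<I}(m_i-1)\log\frac1{\theta_i}=\left(\tfrac12+o(1)\right)I\log^2I.$$

Take the first $I$ with $h_I\le\epsilon$. Then $\log(1/\epsilon)\sim\frac12I\log^2I$ and $\log\log(1/\epsilon)\sim\log I$, and the claim follows. □

**3.4. A Nonasymptotic Bound.** In Theorem 3.4, the time at which the asymptotic rate appears may depend on $f$ and $P$ in an uncontrolled way. Under strong convexity it is bounded uniformly.

THEOREM 3.5. *Suppose in addition that $f$ is strongly convex with modulus $1/\kappa$. Let $v$ be uniformly distributed on a ball with center $\bar v$ and radius $\eta$. Run Algorithm 1 from a fixed point $z$, with*

$$h_0=\eta,\qquad\theta_i\equiv\theta\le\frac1{200n\kappa},\qquad m_i\equiv m=\lceil n\log(1/\theta)\rceil,$$

*and put $r=|F(z)-\bar v|$. Then, for every $\epsilon\in(0,\eta)$,*

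$$\mathbf E\,N(\epsilon)\le\frac{\log(\eta/\epsilon)}{\log(1/\theta)-5}+\frac{Cn^6\kappa^3T^3}{\theta^2}\log^5\frac T\theta+C\kappa T^3\log\Big(2+\frac r\eta\Big). \tag{3.7}$$

*Proof.* The map $I-F=(I-\nabla f)\circ p$ is a contraction with factor $1-1/\kappa$. Hence $F$ is a bijection with a $\kappa$-Lipschitz inverse. For $z^*=F^{-1}(v)$, the hypotheses of Lemma 3.2 hold at every iteration, since $|z^i-z^*|\le\kappa\theta h_i$. Strong convexity also allows us to take $A=\kappa$ in Lemma 3.1(ii).

The point $z^*$ lies in a fixed ball of radius $\kappa\eta$. This ball is covered by cubes of $\mathcal D_0$ of total volume at most $(26n\kappa\eta)^n$. The map $F$ increases volumes by a factor of at most $2^n$, and the ball of tilts has volume at least $(2\eta/\sqrt n)^n$. Theorem 2.3 thus gives

$$\operatorname{Prob}\{S(z^*)>4Kt\}\le2^{-t}(26n^{3/2}\kappa)^n,\qquad t=0,1,\dots.$$

Writing $L=\log(1/\theta)$, we deduce that

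$$\mathbf E\,S(z^*)\le CKn\log(2n\kappa)\le Cn^2L^2.$$

By Lemma 3.2, the expected number of rejections in the entire run is at most $Cn^5\kappa^2\theta^{-2}L^3$. Lemma 3.1(ii), with $\Delta=10nh_i^2$ and $\rho=\theta^mh_i$, bounds the cost of each by $C\kappa T^3n\log^2(T/\theta)$. The product of these bounds is at most the second term of (3.7).

For the initial relaxation we may take $\Delta=\kappa(r+\eta)^2/2$ and $\rho=\theta\eta$. Its cost is covered by the last two terms of (3.7).

Finally, $\lceil\log(\eta/\epsilon)/((m-1)L)\rceil$ iterations suffice to reach accuracy $\epsilon$. Each trial costs at most $m+2n+2$ calls, and

$$\frac{(m-1)L}{m+2n+2}=L-\frac{(2n+3)L}{m+2n+2}\ge L-5.$$

This gives the first term of (3.7); the rounding is absorbed in the second. □

Only the first term of (3.7) depends on $\epsilon$. Any prescribed contraction factor per call, however small, is therefore attained after a finite expected overhead.

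Put $\ell=\log(\eta/\epsilon)$. The choice $\theta=\ell^{-1/4}$ gives $\mathbf E\,N(\epsilon)\le C\ell/\log\ell$ once $\ell$ exceeds a fixed polynomial in $n$, $\kappa$, $T$, and $\log(2+r/\eta)$. With those four quantities fixed, the choice $\theta=\ell^{-1/2}\log^4\ell$ gives $\mathbf E\,N(\epsilon)\le(2+o(1))\ell/\log\ell$, uniformly over $f$ and $P$.

## 4. Lower Bounds.

In this section $P=0$. A *method* is any measurable rule that chooses query points from $v$, a random seed, and the previous answers. The oracle returns $f$, $\nabla f$, and a matrix that equals the Hessian wherever the Hessian exists.

Nothing is lost by measuring the error at query points. A method that reports separate estimates can query them after calls $1,4,9,\dots$, at relative cost $o(1)$.

THEOREM 4.1. *Fix $n\ge1$ and a method.*

(i) *There is a function $f$ with 1-Lipschitz gradient, strongly convex with modulus $1/2$, such that for almost every $v$, with probability one,*

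$$\liminf_{\epsilon\downarrow0}\ N(\epsilon)\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\ge2.$$

(ii) *For every $\alpha\in(0,1)$ there is a strictly convex function $f$, with quadratic growth at infinity and locally $\alpha$-Hölder gradient, such that for almost every $v$, with probability one,*

$$\liminf_{\epsilon\downarrow0}\ \frac{N(\epsilon)}{\log(1/\epsilon)}>0.$$

*Proof.* It suffices to treat $n=1$. For larger $n$, add $\frac12\sum_{k\ge2}x_k^2$ to the function and regard $v_2,\dots,v_n$ as part of the seed.

*Construction.* The intervals of level 0 are $[k,k+1)$, $k\in\mathbf Z$. Each interval of level $j$ has length $\ell_j$ and is divided into $M_j$ equal half-open children, where $M_j$ is a multiple of 4. Attach to each interval $I$ an independent variable $\xi_I$, uniform on $[-1,1]$.

Let $H$ equal $1$ on the first and last quarters of $[0,1)$ and $-1$ on the middle half. Put $\Lambda(u)=\int_0^uH$. Then

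$$\Lambda(1)=0,\qquad\int_0^1\Lambda=0,\qquad|\Lambda(u)|=\operatorname{dist}(u,\{0,\tfrac12,1\}).$$

Start from $f_0(x)=c_0x^2/2$. Suppose that $f_j''$ equals a constant $c_I$ on each interval $I$ of level $j$. Writing $u$ for the relative position of $x$ in $I$, define

$$f_{j+1}(x)=f_j(x)+c_Ib_I\xi_I\,\ell_j^2\int_0^u\Lambda .$$

The correction and its derivative vanish at both ends of $I$, and $f_{j+1}''=c_I(1+b_I\xi_IH(u))$ is constant on each child. We choose the parameters, and thresholds $\lambda_j$ for later use, as follows.

For (i), let $c_0=3/4$ and

$$\lambda_j=\log(j+3),\quad a_j=\frac1{\lambda_j\sqrt{j+3}},\quad b_I=\frac{a_j(c_I-\frac12)(1-c_I)}{c_I},\quad M_j=4\big\lceil\lambda_j^3\sqrt{j+3}\,\big\rceil.$$

For (ii), let $c_0=1$, $\lambda_j=20$, $b_I=1/2$, and $M_j=M$, where $M\ge3200$ and $M^{1-\alpha}\ge3/2$.

In both cases $b_I\le1/2$, and $f_j$ and $f_j'$ converge uniformly to a function $f$ and its derivative $\Phi$. For an interval $I$ of level $j$, the image $\Phi(I)$ has length $c_I\ell_j>0$, so $\Phi$ is strictly increasing.

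In case (i), all curvatures $c_I$ remain in $(1/2,1)$, so $f$ has the required properties. In case (ii), $c_I\ell_j\le(3/2)^jM^{-j}\le\ell_j^\alpha$. Any interval of length between $\ell_{j+1}$ and $\ell_j$ is covered by two intervals of level $j$, which proves the Hölder property.

We strengthen the oracle so that a query $x$ reveals $\xi_I$ for every $I$ containing $x$. These numbers determine $f(x)$ and $f'(x)$. They also determine $f''(x)$ when it exists, since it is then the limit of the corresponding $c_I$.

Let $I_j$ be the interval of level $j$ containing the minimizer $x^*=\Phi^{-1}(v)$. A child of an interval $I$ of level $j$ is *exceptional* if the relative position $u$ of its left endpoint satisfies

$$b_IM_j|\Lambda(u)|<\lambda_j.$$

We call level $j$ exceptional if $I_{j+1}$ is an exceptional child of $I_j$. The first and last children are always exceptional.

*Exceptional levels are rare.* Fix all the $\xi_I$, and let $v$ be uniform on the image of an interval of level 0. An interval $I$ of level $j$ has at most $4\lambda_j/b_I+2\le5\lambda_j/b_I$ exceptional children. Given $I_j=I$, each child is $I_{j+1}$ with probability at most $3/(2M_j)$. Hence

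$$\operatorname{Prob}\{\text{level }j\text{ is exceptional}\mid I_j\}\le\frac{8\lambda_j}{b_{I_j}M_j}. \tag{4.1}$$

In case (ii), the right-hand side is at most $1/10$.

In case (i), we claim that it tends to zero for almost every $v$. Since $\Phi$ is bi-Lipschitz, we may prove this with $x^*$ uniformly distributed. Writing $c_j=c_{I_j}$, we have

$$c_{j+1}-\tfrac12=(c_j-\tfrac12)(1+X_j),\qquad1-c_{j+1}=(1-c_j)(1+Y_j).$$

Because $H$ has mean zero, $X_j$ and $Y_j$ are martingale differences, and both are bounded by $a_j/2$. As $\sum a_j^2<\infty$, the products $\prod(1+X_j)$ and $\prod(1+Y_j)$ converge almost surely to positive limits. Thus $\inf_jb_{I_j}/a_j>0$, and the bound in (4.1) is $O(1/\lambda_j)$.

By the strong law for bounded martingale differences, for almost every $v$ the exceptional levels have upper density 0 in case (i), and at most $1/10$ in case (ii).

*A query rarely gains more than one level.* Now fix $v$, and let the $\xi_I$ and the seed be random. Let $t_j$ be the index of the first query in $I_j$, with $t_j=\infty$ if there is none. Call level $j$ *lucky* if it is not exceptional and $t_{j+1}=t_j<\infty$.

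Fix an interval $I$ of level $j$. Condition on the seed and on all $\xi_J$ with $J\not\subseteq I$. This information determines whether $I_j=I$, because $\Phi(I)$ depends only on the variables attached to the strict ancestors of $I$. It also determines the run up to and including the choice of the first query in $I$. On the event $I_j=I$, it therefore determines which earlier levels are lucky, and which child $J$ of $I$ contains that query, if there is one. The variable $\xi_I$ is still uniform.

Level $j$ can be lucky only if $J$ is not exceptional and $v\in\Phi(J)$. If $u$ is the relative position of the left endpoint of $J$, then the left endpoint of $\Phi(J)$ equals

$$\text{constant}+c_I\ell_jb_I\Lambda(u)\,\xi_I.$$

The length of $\Phi(J)$ is at most $3c_I\ell_j/(2M_j)$. Thus $v\in\Phi(J)$ confines $\xi_I$ to an interval of length at most $3/(2\lambda_j)$.

It follows that, given which earlier levels are lucky, level $j$ is lucky with probability at most $1/\lambda_j$. By the same strong law, the lucky levels almost surely have upper density 0 in case (i), and at most $1/20$ in case (ii).

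*Conclusion.* By Fubini's theorem, we can fix the $\xi_I$ so that both density bounds hold for almost every $v$ and almost every seed.

If $t_k<\infty$, every level $j<k$ that is neither lucky nor exceptional satisfies $t_{j+1}>t_j$. Hence $t_k\ge(1-o(1))k$ in case (i), and $t_k\ge k/2$ for large $k$ in case (ii).

Let $k(\epsilon)$ be the largest nonexceptional level $k$ with $\ell_{k+1}>\epsilon$. For this $k$, the interval $I_{k+1}$ is neither the first nor the last child of $I_k$. Every point within $\epsilon$ of $x^*$ therefore lies in $I_k$, and so

$$N(\epsilon)\ge t_{k(\epsilon)}.$$

In case (i), $\log(1/\ell_k)\sim\frac12k\log k$. Since the exceptional levels have density zero, $k(\epsilon)\sim2\log(1/\epsilon)/\log\log(1/\epsilon)$. In case (ii), $k(\epsilon)\ge\log(1/\epsilon)/(2\log M)$ for small $\epsilon$. Both claims follow. □

## 5. Scope of the Results.

Theorem 3.4 applies whenever a Lipschitz gradient and a proximal map can be evaluated. Taking $P$ to be an indicator function gives a superlinear acceleration of gradient projection onto an arbitrary compact convex set. Taking $f=0$ gives one for the proximal point method on an arbitrary closed convex function with bounded domain. In both cases the conclusion holds for almost every tilt, and no description of faces, manifolds, or generalized derivatives is needed.

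The exclusion of a null set of tilts is essential. For a prescribed $v$, a standard bisection argument forces any deterministic method to use order $\log(1/\epsilon)$ calls, even in one dimension with curvature in $[1/2,1]$.

To see this, suppose that $\phi$ is quadratic with curvature $3/4$ on $[c-r,c+r]$, with minimizer $c$. Let $\chi$ be a smooth function supported in $(-1,1)$ with $\chi(t)=t$ for $|t|\le1/2$, and fix a small $\delta>0$. Adding $\pm\delta r^2\chi((x-c)/r)$ keeps the curvature in $[1/2,1]$ and reproduces the same configuration on one of two disjoint intervals of radius $\delta r$. The adversary chooses the sign whose interval misses the current query, and repeats.

Our results concern the number of calls. We have not optimized the polynomial in (3.7) or tested Algorithm 1 numerically. When an active manifold is available and the reduced problem is sufficiently smooth, the reduced Newton method of [22] converges faster than (1.3). Theorems 3.4 and 4.1 determine the rate that remains possible when no such structure is assumed.
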